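# A short proof of the regret bound for reward function distances

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance between reward functions is useful if a small distance makes it safe to optimize one reward in place of the other. Jenner, Skalse and Gleave [3] proved such a regret bound for all *EPIC-like* distances. However, their proof and its later adaptations estimate the returns of individual policies, and then need further lemmas to convert these estimates into regret and to undo the standardization of the rewards. In this paper, we fix the two policies and treat the regret itself as a linear function of the reward. The full theorem, with the same constant, then follows from one chain of inequalities, without lemmas or case distinctions. For weighted $L^1$ and $L^2$ distances, the same chain gives smaller constants, which we show are attained.

## 1 Introduction

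A learned reward function rarely agrees exactly with the true one, so it is important to know how much can be lost by optimizing it. Reward distances such as EPIC [2] address this question without training a policy. They first remove features of a reward that do not affect how policies are ranked, such as potential shaping [7] and positive scale, and then compare what remains.

Jenner et al. [3] showed that a very large class of such distances bounds regret. Their theorem allows nonlinear canonicalizations, normalizations that are not norms, and arbitrary pairs of policies. Its proof passes through four lemmas and a final argument that combines them (see section 3).

Our contribution is a direct proof in the same generality. For two fixed policies, the difference of their returns is linear in the reward and unchanged by canonicalization. Working with this difference from the start removes the need for the intermediate statements.

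**Related work** The first regret bound of this kind is due to Gleave et al. [2], for EPIC and optimal policies. The proof in [3] extends their strategy, as do the soundness proofs for STARC metrics [9, 8]. The ingredients we use are standard. Karwowski et al. [4] and Fluri et al. [1] use the linearity of returns to obtain bounds in terms of Euclidean angles. Closest to our argument, Li et al. [5, Section 5] bound finite-horizon regret by the difference between two policies' accumulated reward errors, at any positive scale of the proxy reward. They compare this bound with one particular STARC metric. The first inequality in eq. (6) below is the same comparison, and we do not claim it as new. What we add is that it replaces the lemma-based proof for arbitrary EPIC-like distances.

## 2 Background

**Rewards and returns** Fix finite sets $\mathcal S$ of states and $\mathcal A$ of actions, a discount $\gamma\in[0,1)$, a transition function $\tau$, and an initial distribution $\mu_0$. Reward functions form the vector space $\mathcal R=\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$. The expected return of a policy $\pi$ is

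$$J_R(\pi)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(S_t,A_t,S_{t+1})\Big].\tag{1}$$

This is linear in $R$, and summing the geometric series gives $|J_R(\pi)|\le\|R\|_\infty/(1-\gamma)$. We write $J_i$ for $J_{R_i}$.

**Equivalent rewards** Some transformations shift the returns of all policies by the same amount. Potential shaping [7] adds $\gamma\Phi(S_{t+1})-\Phi(S_t)$ to the reward at step $t$, which shifts returns by $-\mathbb E[\Phi(S_0)]$. An $S'$-redistribution [10] preserves the expected reward of each state-action pair under $\tau$, which leaves returns unchanged. A reward distance *standardizes* a reward by choosing a representative modulo such transformations and then rescaling it.

## 3 Limitations of existing proofs

The proof in [3, Appendix D] has five stages:

1. It bounds $|J_1(\pi)-J_2(\pi)|$ by the $L^\infty$ distance between the rewards (Lemma 1).
2. It transfers this bound to other norms (Lemma 2).
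3. It converts closeness of returns into a regret bound. This uses a case distinction and a two-sided estimate of the mixed quantity $J_1(\pi_1)-J_2(\pi_2)$ (Lemma 3).
4. It transfers regret from standardized to original rewards, tracking the shift and the scale (Lemma 4).
5. It combines these steps with the further fact that standardization preserves the order of policies.

The detour arises because the first two stages compare *two rewards on one policy*. That quantity is not invariant under shaping, and the theorem does not ask about it. Both the hypothesis and the conclusion compare *two policies on one reward*.

If we only use the second kind of comparison, stage 3 amounts to subtracting a non-positive number. Stage 4 and order preservation come from a single identity in which no shift appears. What remains of stages 1 and 2 is a bound on one linear function.

## 4 Setting: EPIC-like distances

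We recall the definitions from [3].

**Definition 1.** Let $\sim$ be an equivalence relation on $\mathcal R$. A *canonicalization function* is a map $c:\mathcal R\to\mathcal R$ that selects one representative from each class. That is, $c(R)\sim R$, and $c(R)=c(R')$ exactly when $R\sim R'$.

**Definition 2.** A *normalization function* is a map $n:\mathcal R\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $n(\alpha R)=\alpha\,n(R)$ for $\alpha\ge0$.

**Definition 3.** Given $c$ and $n$, let $s(R)=c(R)/n(c(R))$, with $s(R)=0$ if $c(R)=0$. Let $m$ be a real-valued function such that, for some norm $p$ on $\mathcal R$ and some constant $K_m$,

$$p(X-Y)\le K_m\,m(X,Y)\qquad\text{for all }X,Y\in\operatorname{Im}(s).\tag{2}$$

Then $d(R_1,R_2)=m(s(R_1),s(R_2))$ is an *EPIC-like distance*.

We have made two conventions explicit. First, $n\ge0$ is used tacitly in [3], and the theorem is false without it (appendix B). Second, [3] leaves $s(R)$ undefined when $c(R)=0$, and we follow [9] in setting it to zero. The proof is unchanged if such rewards are excluded instead.

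## 5 Regret Bound

We can now state and prove Theorem 1 of [3].

**Theorem 1.** *Consider an EPIC-like distance $d$ whose components satisfy the following conditions:*

*(a) whenever $R\sim R'$, the difference $J_R(\pi)-J_{R'}(\pi)$ does not depend on $\pi$;*

*(b) for some constant $K_n$, every reward $R$ satisfies $n(c(R))\le K_n\,n(R)$.*

*Then there is a constant $K_d$ for which*

$$J_1(\pi_1)-J_1(\pi_2)\le K_d\cdot n(R_1)\cdot d(R_1,R_2)\tag{3}$$

*holds for all rewards $R_1,R_2$ and all policies $\pi_1,\pi_2$ with $J_2(\pi_2)\ge J_2(\pi_1)$.*

*Proof.* The norm $p$ is continuous,¹ so it has a minimum $\beta>0$ on the compact set $\{R:\|R\|_\infty=1\}$. Put $L=2/(\beta(1-\gamma))$. By eq. (1), the function $\Delta(R)=J_R(\pi_1)-J_R(\pi_2)$ is linear and satisfies

$$\Delta(R)\le\frac{2\|R\|_\infty}{1-\gamma}\le L\,p(R).\tag{4}$$

Since $R\sim c(R)$, condition (a) gives

$$\Delta(R)=\Delta(c(R))=n(c(R))\,\Delta(s(R)).\tag{5}$$

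By hypothesis, $\Delta(c(R_2))=\Delta(R_2)\le0$. As $s(R_2)$ is a non-negative multiple of $c(R_2)$, also $\Delta(s(R_2))\le0$. Therefore

$$
\begin{aligned}
\Delta(R_1)&\le n(c(R_1))\cdot\Delta\big(s(R_1)-s(R_2)\big)&&\text{by (5) and }\Delta(s(R_2))\le0\\
&\le n(c(R_1))\cdot L\,p\big(s(R_1)-s(R_2)\big)&&\text{by (4)}\\
&\le K_n\,n(R_1)\cdot L\,K_m\,d(R_1,R_2)&&\text{by (b) and (2).}
\end{aligned}\tag{6}
$$

This is eq. (3) with $K_d=K_nK_mL$. □

The constant $K_d=2K_nK_m/(\beta(1-\gamma))$ is the one obtained in [3]. It does not depend on $\tau$ or $\mu_0$, so it works simultaneously in all environments where (a) holds. We have not assumed that $c$ is linear, that $n$ is continuous or convex, that $m$ is a metric, or that the policies are optimal or stationary.

The only use of compactness is to get $\beta>0$. This fact is itself a consequence of the theorem, as we show in appendix B.

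¹ Let $e_x$ be the indicator of the transition $x$. The triangle inequality gives $|p(R)-p(R')|\le p(R-R')\le\|R-R'\|_\infty\sum_xp(e_x)$.

## 6 How to pick the constant

The chain in eq. (6) works with any $L\ge0$ such that $\Delta\le L\,p$. For a specific norm, we can therefore improve $K_d$ by estimating $\Delta$ more carefully. This lets us use cancellation between the two policies, which is lost when their returns are bounded separately.

Let $\mathcal D$ be a distribution with full support on transitions, and write $\|R\|_{k,\mathcal D}=(\sum_x\mathcal D(x)|R(x)|^k)^{1/k}$. The normalized occupancy measure of $\pi_i$ is

$$\rho_i(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi_i}\big((S_t,A_t,S_{t+1})=x\big).$$

**Proposition 1.** *In the setting of Theorem 1, let $m(X,Y)=p(X-Y)$. Then eq. (3) holds with*

1. *$K_d=2K_n/(1-\gamma)$, if $p=\|\cdot\|_\infty$;*
2. *$K_d=KK_n/(1-\gamma)$, if $p=\|\cdot\|_{1,\mathcal D}$ and $\rho_1,\rho_2\le K\mathcal D$;*
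3. *$K_d=\sqrt{2K}\,K_n/(1-\gamma)$, if $p=\|\cdot\|_{2,\mathcal D}$ and $\rho_1,\rho_2\le K\mathcal D$.*

The first constant agrees with [3, Appendix E]. For the other two norms, the constant given there is $4KK_n/(1-\gamma)$. It assumes that $K\mathcal D$ dominates the transition distribution at every time step, which implies our condition. We prove Proposition 1 in appendix A, and appendix B gives one example that attains all three constants.

## 7 Conclusion

We have proved the regret bound for EPIC-like distances from three properties of the regret between two fixed policies: it is linear in the reward, bounded, and unchanged by canonicalization. Finding a constant for a new choice of norm thus reduces to bounding one linear function.

## A Proof of the concrete constants

Neither appendix is needed for the proof of Theorem 1. The change of measure used here is standard in approximate dynamic programming, see e.g. [6].

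*Proof of Proposition 1.* Let $v=\rho_1-\rho_2$, so that $(1-\gamma)\Delta(R)=\sum_xv(x)R(x)$. Both $\rho_i$ are probability distributions, so $\sum_x|v(x)|\le2$ and

$$(1-\gamma)\Delta(R)\le2\|R\|_\infty.$$

If $\rho_1,\rho_2\le K\mathcal D$, then $\rho_1(x)$ and $\rho_2(x)$ both lie in $[0,K\mathcal D(x)]$. Hence $|v|\le K\mathcal D$, and

$$(1-\gamma)\Delta(R)\le K\|R\|_{1,\mathcal D}.$$

The two bounds on $v$ together give $\sum_xv(x)^2/\mathcal D(x)\le K\sum_x|v(x)|\le2K$. By the Cauchy–Schwarz inequality,

$$(1-\gamma)\Delta(R)\le\sqrt{2K}\,\|R\|_{2,\mathcal D}.$$

Each claim now follows from eq. (6) with $K_m=1$, using the corresponding estimate in place of eq. (4). □

## B Examples

All examples have a single state, so a reward is a vector indexed by actions. In this setting, $S'$-redistribution relates a reward only to itself, and its canonicalization function $c$ is the identity. With this $c$, conditions (a) and (b) hold with $K_n=1$.

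**The constants are attained** Take $N\ge3$ actions, $n=\|\cdot\|_\infty$, uniform $\mathcal D$, and $K=N$. Let $\pi_i$ always take action $i$, and let

$$R_1=(1,-1,1,0,\dots,0),\qquad R_2=(0,0,1,0,\dots,0).$$

Then $n(R_i)=1$ and $s(R_i)=R_i$. The two policies tie under $R_2$, and the regret under $R_1$ is $2/(1-\gamma)$. The three distances in Proposition 1 are $1$, $2/N$, and $\sqrt{2/N}$. In each case, eq. (3) is an equality.

**The theorem implies the comparison of norms** Let $q$ be any norm on $\mathbb R^N$. Take $N+2$ actions and $n=\|\cdot\|_\infty$, and let $m$ be the metric of the norm $p(u,y,z)=q(u)+|y|+|z|$. Given $u\in\mathbb R^N$ with $\|u\|_\infty=1$, set $R_1=(u,0,1)$ and $R_2=(0,0,1)$, so that $d(R_1,R_2)=q(u)$.

Choose $i$ with $|u_i|=1$. Actions $i$ and $N+1$ tie under $R_2$, while their rewards under $R_1$ differ by $1$. Applying eq. (3) to the two corresponding policies, in the appropriate order, gives $1/(1-\gamma)\le K_d\,q(u)$. So Theorem 1 implies that every norm has a positive lower bound on the $L^\infty$ unit sphere.

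**The sign of $n$ matters** Suppose Definition 2 allowed negative values. Take two actions, and let $n(R)$ be the first non-zero coordinate of $R$, with $n(0)=0$. This function meets the other requirements of Definition 2. For $R_1=(1,0)$ and $R_2=(-1,0)$ we have $s(R_1)=s(R_2)$, so $d(R_1,R_2)=0$ when $m$ is the $L^\infty$ distance. If $\pi_i$ always takes action $i$, then $J_2(\pi_2)>J_2(\pi_1)$, but the regret under $R_1$ is $1/(1-\gamma)$. Thus eq. (3) would fail for every $K_d$.
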